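# Count-Based Frequency Estimation With Bounded Memory: The Minimax Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

A count-based estimator with little memory must decide which symbols of a large alphabet to count. Bellemare [2015] bounded the redundancy of one such estimator, the Budget SAD, against the best model that treats $k$ symbols individually and the rest uniformly. That guarantee needs a memory budget that depends on the unknown source, and it can be vacuous. We determine the price of bounded memory in this problem. Consider $n$ symbols from an alphabet of size $N$, a budget of $B \ge Ck\log(nN)$ bits, and $m=\lceil\sqrt{nB}\rceil$. We show that the minimax expected redundancy over all memoryless stationary sources is
$$k\log n+\frac kB\log\binom{N+m}{m},$$
up to constant factors and an additive $O(k\log^5N)$. The upper bound is achieved by a new estimator, the Budget Sieve, which needs no knowledge of the source. The lower bound holds for every randomized $B$-bit estimator. On a fixed alphabet, $O(k)$ words of memory suffice for redundancy $(\frac12+o(1))k\log n$, which is optimal even with unlimited memory.

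## 1 Introduction

Estimating frequencies by counting takes one counter per symbol. When the alphabet is too large for this, it is natural to count $k$ well-chosen symbols and to spread the remaining probability evenly. The difficulty is that the right symbols must themselves be found within the memory budget.

Bellemare [2015] formalized this problem and proposed the Budget SAD estimator. Its guarantee applies when the number of counters exceeds $\upsilon^{-1}\log(kn)$, where $\upsilon$ is the smallest probability of a symbol retained by the best model. The resulting bound is of order at least $k\log^2 n\log\log n$, and it deteriorates when the tail of the source decays quickly.

We remove both restrictions and find the optimal trade-off between memory and redundancy. Each of the competitor's $k$ symbols costs $\Theta(\log n)$ to estimate and $\Theta(\Phi)$ to find, where
$$\Phi:=\frac1B\log\binom{N+m}{m}=\begin{cases}\Theta\big(\sqrt{n/B}\,\log(2N/m)\big)& m\le N,\\[2pt] \Theta\big((N/B)\log(2m/N)\big)& m\ge N.\end{cases}\tag{1}$$
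Our estimator does not try to identify the best $k$ symbols, because near ties make this expensive. For each of them, it finds either that symbol or $\Theta(k)$ others that are nearly as useful. Either outcome suffices for prediction.

Several lines of work are related. Gagie *et al.* [2009] give adaptive codes with memory sublinear in the alphabet size, at the cost of a redundancy linear in $n$. For prediction with $E$ experts and $B$ bits, the optimal regret is about $\sqrt{En/B}$ [Srinivas *et al.*, 2022; Peng and Rubinstein, 2023]; here $E$ would be at least $\binom Nk$. We know of no later improvement of the Budget SAD bound itself.

Closest to our techniques is work on the *needle problem*, in which one must detect a symbol planted at rate $p$ in a uniform stream. Improving on Lovett and Zhang [2023], M. Braverman *et al.* [2024] proved that this requires $np^2B=\Omega(1)$ when $n\le N/100$. They also gave a matching algorithm for $p\le(n\log^3n)^{-1/2}$. We borrow their use of staggered, short-lived counters, together with the growing signatures of V. Braverman *et al.* [2014]; see also Velusamy and Yu [2025]. Our algorithm must in addition handle an arbitrary unknown background, many competing needles, and symbols that matter because they are rare.

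Our lower bound uses the information measure that M. Braverman *et al.* [2020] introduced for the coin problem, where they showed that counting costs logarithmically many bits per coin. We prove that the needle trade-off gains a similar logarithmic factor when $p\ll1/N$. This gives the second case of (1).

## 2 Background

The alphabet $\mathcal X$ has size $N$, and $\mathscr U$ is the uniform distribution on it. The symbols $x_1,\dots,x_n$ are drawn independently from an unknown source $\mu$. We assume $n\ge3$ and $1\le k\le N/4$. Logarithms are natural unless marked, and all implied constants are absolute. We write
$$\ell:=\lceil\log_2N\rceil,\quad w:=\lceil\log_2(nN)\rceil,\quad m:=\lceil\sqrt{nB}\rceil,\quad b:=\lceil\log_2(2+m/N)\rceil .$$
A *word* is $w$ bits.

A *$B$-bit estimator* $\rho$ has states $S_0,S_1,\ldots\in\{0,1\}^B$. The state $S_t$ is a function of $t$, $S_{t-1}$, $x_t$ and fresh randomness. The prediction $\rho_t$ for $x_t$ is a function of $t$ and $S_{t-1}$. The estimator may depend on $n,N,k$ and $B$. Its *redundancy* with respect to a distribution $\nu$ on $\mathcal X$ is
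$$\mathfrak F_n(\rho,\nu):=\sum_{t=1}^n\log\frac{\nu(x_t)}{\rho_t(x_t)}.$$

Let $d(u,v):=u\log(u/v)-u+v\ge 0$, so that $\mathrm{KL}(P\|Q)=\sum_yd(P(y),Q(y))$. We use the standard inequalities
$$\max\Big\{(\sqrt u-\sqrt v)^2,\ \frac{(u-v)^2}{2\max\{u,v\}}\Big\}\le d(u,v)\le\frac{(u-v)^2}v,\qquad d(v+\delta,v)\ge\frac\delta2\log\Big(1+\frac\delta v\Big),\tag{2}$$
where $\delta\ge0$. By Chernoff's bound and (2), a binomial variable $c$ satisfies
$$\Pr\{|\sqrt c-\sqrt{\mathbf Ec}|\ge u\}\le2e^{-u^2}.\tag{3}$$

### 2.1 Budget Models and the Budget SAD Bound

A *budget model on* $\mathcal A\subseteq\mathcal X$ is a distribution that is constant outside $\mathcal A$. The one closest to $\mu$ in KL divergence, denoted $\mu^{\mathcal A}$, agrees with $\mu$ on $\mathcal A$. Its error is
$$\mathcal E(\mathcal A):=\mathrm{KL}(\mu\|\mu^{\mathcal A})=\min_{\lambda'\ge0}\sum_{y\notin\mathcal A}d(\mu(y),\lambda').\tag{4}$$
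Let $\mathcal Z$ minimize $\mathcal E$ among sets of size $k$. Our competitor is $\rho^*_\mu:=\mu^{\mathcal Z}$, and $\upsilon:=\min_{x\in\mathcal Z}\mu(x)$.

Theorem 2 of Bellemare [2015] takes $\mathcal Z$ to be the $k$ most probable symbols and requires $K\ge\upsilon^{-1}\log(kn/\delta)$ counters, for a failure probability $\delta$. It bounds the expected redundancy of the Budget SAD by
$$\mu(\mathcal Z)\tfrac{k-1}2\log n+(1-\mu(\mathcal Z))\,\kappa\log^2n+O(\kappa\log(\kappa n)\log\log n).\tag{5}$$
Here $\kappa\ge K$ is $K$ divided by the mass outside the $K$ most probable symbols. The dependence on $N$ is not displayed.

### 2.2 The Krichevsky–Trofimov Estimator

Given $\mathcal A$, group the alphabet into categories: one for each member of $\mathcal A$, and one for $\mathcal X\setminus\mathcal A$ if it is nonempty. The estimator $\mathrm{KT}_{\mathcal A}$ gives each category a probability proportional to its count plus $\frac12$ [Krichevsky and Trofimov, 1981], shared equally among the symbols in it. We need two standard estimates.

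**Lemma 1.** *Every string and every budget model $\nu$ on $\mathcal A$ satisfy $\mathfrak F_n(\mathrm{KT}_{\mathcal A},\nu)\le\frac{|\mathcal A|}2\log n+O(|\mathcal A|+1)$. For $1\le t\le t'$, the expected redundancy of $\mathrm{KT}_{\mathcal A}$ with respect to $\mu^{\mathcal A}$ over steps $t+1,\dots,t'$ is at most $\frac{|\mathcal A|}2\log(t'/t)+O(|\mathcal A|+1)$.*

*Proof.* The sharing within categories cancels in the redundancy. Suppose there are $j+1$ categories, with entropy $H$, and let $\hat H_t$ be their empirical entropy after $t$ steps. Since $\Gamma(c+\frac12)=\Theta((c/e)^c)$ for integers $c\ge0$, the code length of the first $t$ categories is
$$t\hat H_t+\sum_{u=0}^{t-1}\log\Big(1+\frac j{2u+1}\Big)\pm O(j+1).$$
This gives the first claim. Bounding KL by $\chi^2$ gives $tH-j\le t\,\mathbf E\hat H_t\le tH$. The second claim follows by subtracting the code lengths at $t'$ and $t$. □

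## 3 Budget Sequential Estimation

We first measure what a single symbol is worth. The following quantities are used only in the analysis. Let $W:=1-\mu(\mathcal Z)$ and $\lambda:=W/(N-k)\le2/N$. Define the *deviation*, *height* and *weight* of a symbol $y$ by
$$s(y):=\big|\sqrt{\mu(y)}-\sqrt\lambda\big|,\qquad\iota(y):=\max\big\{1,\min\{\ell,\lfloor\log_2(\mu(y)/\lambda)\rfloor\}\big\},\qquad G(y):=\iota(y)s(y)^2,$$
with $\iota(y):=\ell$ if $\lambda=0$.

**Lemma 2.** *There is an absolute integer constant $C_0$ such that, for all $\mathcal A\subseteq\mathcal X$,*
$$\mathcal E(\mathcal A)-\mathcal E(\mathcal Z)\le C_0\sum_{x\in\mathcal Z\setminus\mathcal A}G(x)-\frac1{C_0}\sum_{y\in\mathcal A\setminus\mathcal Z}G(y).$$

*Proof.* If $\mu(y)\le N\lambda$, then $d(\mu(y),\lambda)=\Theta(G(y))$. Indeed, both sides are $\Theta(s(y)^2)$ by (2) when $\mu(y)\le4\lambda$, and both are $\Theta(\mu(y)\log(\mu(y)/\lambda))$ otherwise.

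A symbol with $\mu(y)>N\lambda$ belongs to $\mathcal Z$ and has $G(y)=\Theta(\mu(y)\log N)$. Let $\delta$ be the total mass of such symbols outside $\mathcal A$, and take $\lambda'=\lambda+\delta/N$ in (4). Each of them has $d(\mu(y),\lambda')\le\mu(y)\log N+\delta/N$. Every other symbol has $d(\mu(y),\lambda')\le d(\mu(y),\lambda)+\delta/N$. Hence
$$\mathcal E(\mathcal A)\le\delta(1+\log N)+\sum_{y\notin\mathcal A,\ \mu(y)\le N\lambda}d(\mu(y),\lambda).$$
Now subtract $\mathcal E(\mathcal Z)=\sum_{y\notin\mathcal Z}d(\mu(y),\lambda)$. □

Lemma 2 shows that missing symbols can be paid for by substitutes. Fix $D:=2^{31}C_0^2+1$.

**Definition 1.** *A set $\mathcal Y$* covers *$x$ if $x\in\mathcal Y$, or if $\mathcal Y$ contains $Dk$ symbols of weight at least $2^{-30}G(x)$.*

We now construct sets of size $O(k)$ that are likely to cover each member of $\mathcal Z$. Until Theorem 1 we assume $kw\le B\le Nw$ and allow ourselves $O(B)$ bits. In this range $b=O(w)$ and $w=O(\ell+b)$.

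### 3.1 Sieve Sampling

Embed $\mathcal X$ in the field with $2^\ell$ elements. A *fingerprint* $f$ is a uniformly random invertible affine map of this field. It sends two distinct symbols to a uniform pair of distinct $\ell$-bit strings, which share their first $q$ bits with probability at most $2^{-q}$.

A *search* reads the stream in *windows* of $L$ symbols and divides the alphabet into $M$ *cells*. A *probe* watches one cell, and in each window it may score one *hit*. There are two kinds of search.

- **Hash search.** Here $M$ is a power of two. Cells are assigned by a 3-wise independent uniform hash $h:\mathcal X\to\{1,\dots,M\}$, independent of $f$. A probe stores a bit string, initially empty. It scores a hit at the first arrival $y$ of the window that lies in its cell and whose fingerprint begins with this string. It then appends the next bit of $f(y)$, unless it already has $\ell$ bits. A full string identifies the probe's symbol.
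- **Scan search.** Here $M=2^\ell$ and the cell of $y$ is $f(y)$, so each cell holds at most one symbol. A reference symbol $z\sim\mathscr U$ is drawn once. Let $c_y$ be the count of $y$ in the current window, capped at $Q:=\lceil(\sqrt{2L/N}+32)^2\rceil$. The probe of $y$ scores a hit if $|\sqrt{c_y}-\sqrt{c_z}|\ge16$.

Field elements outside $\mathcal X$ never score hits and are never nominated. The constant $C_1$ below is fixed in Lemma 4.

> **Algorithm 1** Search.
>
> *Sieve phase.* Repeat until every cell has been probed and no probe remains:
> 1. Launch probes on the next $\Lambda:=\lceil B/b\rceil$ cells, as far as cells remain. A probe in its $a$-th window has *age* $a$ and *size* $a+b$.
> 2. *Evict* probes, youngest first, until their total size is at most $C_1B$.
> 3. Read a window. Delete each probe that has hits in fewer than half of its windows.
> 4. Each remaining probe of age $2\ell$ *nominates* its symbol and is deleted. Only the first $\lfloor C_1M/\ell^2\rfloor$ nominations of this phase are kept.
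>
> *Sampling phase.* Repeat $2^{13}D\ell^2$ times: redraw the assignment of cells, and nominate one symbol from each of the first $k$ cells. In a scan search this is the cell's symbol. In a hash search it is the cell's first arrival in a fresh window, if there is one.

A *round* with parameter $T\le n$ runs the following searches one after another. For each power of two $L$, with $V:=\min\{L,N\}$, it includes:

- a scan search, with *price* $\tau:=L(\ell^4+Nb/B)$;
- for each $i\in\{0,\dots,\ell\}$, a hash search with price $\tau:=L(\ell^4+2^{-i/2}Vb/B)$, where $M$ is the least power of two that is at least $100(k+2^{-i}V)$.

A search of price $\tau$ is run $R:=\lfloor(T/\tau)^{1/4}\rfloor$ times, with fresh randomness each time. In particular, it is skipped if $\tau>T$.

The nominees of each run are *measured* in groups of $\lceil B/w\rceil$, the last group possibly being smaller. To measure a group, we pause the search between windows and count the group's members over $\lceil2^{18}L\log(NT/L)\rceil$ fresh symbols. A nominee with empirical frequency $\hat\mu$ receives the *lower score* $\sqrt{\hat\mu}-\eta_L$ and the *upper score* $\sqrt{\hat\mu}+\eta_L$, where $\eta_L:=2^{-8}/\sqrt L$. Pauses are decided from the past, so the windows still consist of independent draws from $\mu$, independent of the hash functions.

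The round keeps two lists. The first holds the $Dk$ distinct symbols with the highest lower scores. The second holds the $Dk$ distinct symbols with the lowest upper scores. A symbol measured several times is ranked by its best score. The output $\mathcal Y$ of the round is the union of the two lists.

**Lemma 3.** *A round uses $O(B)$ bits and reads at most $C_2T$ symbols, for an absolute integer constant $C_2$.*

*Proof.* Store the probes in $\Lambda$ lanes, according to their position at launch. Lane and age determine a probe's cell. A scan search is run only if $\tau\le n$, which implies $L/N\le(m/N)^2$, so its counters take $O(b)$ bits. A probe therefore has a self-delimiting description of $O(a+b)$ bits, and all lanes together take $O(\Lambda+B)$ bits. The hash seeds, the measured group and the lists take $O(B)$ bits.

Consider a search with $R\ge1$. Since $T/L\le16R^4\tau/L$, we have $\log(NT/L)=O(R\ell)$. One run reads $O(\ell^2+Mb/B)$ windows and measures $O(\ell^2+Mw/(\ell^2B))$ groups. As $w=O(\ell b)$ and $kb=O(B)$, its length is
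$$O\big(RL(\ell^3+Mb/B)\big)=O\big(R\tau(\ell^{-1}+2^{-i/2})\big),$$
where we put $i=0$ for a scan search. Fix the kind of search and $i$. Doubling $L$ at least doubles $\tau$, so $\sum_LR^2\tau\le\sum_{L:\tau\le T}\sqrt{T\tau}=O(T)$. Summing over $i$ completes the proof. □

### 3.2 The Budget Sieve Estimator

The estimator has one integer parameter $g\ge3$. Let $t_j:=C_2g^j$.

> **Algorithm 2** Budget Sieve.
>
> Predict the first $3t_0$ symbols uniformly. For each *stage* $j\ge0$ with $3t_j<n$:
> 1. During $(t_j,2t_j]$, run a round with $T=g^j$. Let $\mathcal Y_j$ be its output.
> 2. From time $2t_j+1$ until the end of the stage, count the members of $\mathcal Y_j$.
> 3. During $(3t_j,3t_{j+1}]$, predict with the conditional probabilities of
> $$\rho(x_{3t_j+1:t}):=2^{-|\mathcal Y_j|}\sum_{\mathcal A\subseteq\mathcal Y_j}\frac{\mathrm{KT}_{\mathcal A}(x_{2t_j+1:t})}{\mathrm{KT}_{\mathcal A}(x_{2t_j+1:3t_j})}.\tag{6}$$

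These predictions depend only on $\mathcal Y_j$, its current counts and its counts at time $3t_j$. At most two stages are active at once, so the estimator uses $O(B)$ bits.

## 4 Analysis

Fix $x\in\mathcal Z$ with $G(x)>0$. We associate one search with $x$. Its window length is the power of two $L$ satisfying
$$2^{10}\le Ls(x)^2<2^{11}.$$

- Call $x$ *flat* if $\mu(x)<2^{23}\lambda$. Its search is the scan search. A symbol $y$ is then called *strong* if $Ls(y)^2>16$.
- Otherwise call $x$ *peaked*. Then $2^{10}\le L\mu(x)<2^{13}$, and so $LW\le\min\{L,LN\lambda\}\le V$. Its search is the hash search with the largest $i\le\ell$ such that $2^{-i}V\ge LW$. Thus $M\ge100(k+LW)$. A symbol $y$ is then called *strong* if $L\mu(y)\ge2^{-8}$.

Let $\tau_x$ be the price of this search. In both cases $x$ is strong, and every strong $y$ satisfies
$$s(y)\ge8\eta_L\qquad\text{and}\qquad G(y)\ge2^{-21}G(x)/22.\tag{7}$$
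For flat $x$ this follows from $\iota(x)\le22$. For peaked $x$ we have $\mu(y)\ge2^{-21}\mu(x)\ge4\lambda$. This gives $s(y)^2\ge\mu(y)/4\ge2^{-10}/L$ and $\iota(y)\ge\iota(x)/22$.

The two phases of a search are complementary. Sampling succeeds when strong symbols are plentiful, and the sieve succeeds when they are scarce.

**Lemma 4.** *If $C_1$ is a large enough constant, then with probability at least $\frac12$ one run of the search associated with $x$ nominates either $x$ or $Dk$ distinct strong symbols.*

*Proof.* **The sampling phase.** Each repetition nominates a given strong symbol $y$ with probability at least $2^{-10}k/M$. This is immediate for a scan search. In a hash search, $y$ lies in one of the first $k$ cells with probability $k/M$, and independently appears in the window with probability at least $2^{-9}$. Given that it appears, the expected number of other distinct symbols in the window is at most $k+LW$. So one of them shares its cell with probability at most $1/100$.

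If $M\le2Dk\ell^2$, the expected number of repetitions needed to nominate $x$ is therefore at most $2^{11}D\ell^2$.

Suppose next that $M>2Dk\ell^2$ and that at least $M/\ell^2$ symbols are strong. Until $Dk$ of them have been nominated, at least $M/(2\ell^2)$ remain. Each repetition then adds at most $k$ new ones, and at least $2^{-11}k/\ell^2$ in expectation. By optional stopping, the expected number of repetitions needed is at most $2^{11}(D+1)\ell^2$.

Markov's inequality settles both cases.

**The sieve phase.** In the remaining case, $M>2Dk\ell^2$ and fewer than $M/\ell^2$ symbols are strong. Condition on the cell of $x$. Call another cell *exceptional* if it contains a strong symbol or a member of $\mathcal Z$. Each cell is exceptional with probability at most $4/\ell^2$.

Consider the *free* process, in which evictions and the limit on nominations are omitted. We claim that, after conditioning on an event of probability at least $0.95$:

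- (a) the probe on the cell of $x$ nominates $x$ with probability at least $0.9$;
- (b) for any other cell and any $a\le2\ell$, the probability that the cell is not exceptional and its probe survives $a$ windows is $O(2^{-a/8})$.

We use the following observation. If independent events each have probability at most $2^{-12}$, then at least half of the first $a$ occur with probability at most $2^a2^{-6a}$. These bounds sum to $1/31$ over $a\ge1$.

*Scan search.* The inequality $2^\ell>2\ell^2$ forces $\ell\ge7$. Hence $z$ is strong with probability at most $2/\ell^2<0.05$. Condition on a value of $z$ that is not strong. Fix a symbol $y$ and a window. By (3), except with probability $4e^{-16}<2^{-12}$, the square roots of the uncapped counts of $y$ and $z$ are within $4$ of $\sqrt{L\mu(y)}$ and $\sqrt{L\mu(z)}$, strictly.

On this event, a symbol $y$ that is not strong has no hit, since both roots are less than $8$ away from $\sqrt{L\lambda}$. The symbol $y=x$ has a hit, since its root is more than $28$ away from $\sqrt{L\lambda}$. The cap changes neither conclusion, because $\sqrt Q\ge\sqrt{L\lambda}+32$. The observation gives (a) and (b).

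*Hash search.* No further conditioning is needed. The symbol $x$ is absent from a window with probability less than $2^{-12}$. So, except with probability $1/31$, it appears in at least half of the first $a$ windows of its probe, for every $a$.

Suppose this happens and no other symbol has yet caused a hit. The probe then enters its $a$-th window holding at least $\lceil(a-1)/2\rceil$ bits of $f(x)$. The probability that another symbol goes on to cause a hit is therefore at most
$$\frac kM+\frac{LW}M\sum_{a\ge1}2^{-\lceil(a-1)/2\rceil}\le0.03.$$
This proves (a).

For (b), we may assume $q:=\lfloor a/4\rfloor\ge1$. A probe that survives $a$ windows has at least $2q$ hits. The arrivals causing hits $q+1,\dots,2q$ lie in its cell and share their first $q$ fingerprint bits. If the cell is not exceptional, they are outside $\mathcal Z$ and are not strong. By 3-wise independence, the probability that the $a$ windows contain two distinct symbols with these properties is at most $(aLW/M)^22^{-q}$. Otherwise a single such symbol appears in $q$ of the windows. This has probability at most
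$$\sum_{y\notin\mathcal Z,\ y\text{ not strong}}\frac{2^a(L\mu(y))^q}M\le2^{a-8(q-1)}\frac{LW}M.$$
Both bounds are $O(2^{-a/8})$, which proves (b).

*Evictions and the nomination limit.* The actual probes are a subset of the free ones. The probe of $x$ is evicted at age $a$ only if the free probes of age at least $a$ then have total size above $C_1B$. We bound this size in three parts.

- The probe of $x$ has size $O(B)$.
- By (b), the expected size of those on non-exceptional cells, summed over all $a$, is $O\big(\sum_a\sum_{a'\ge a}\Lambda(a'+b)2^{-a'/8}\big)=O(B)$.
- Those on exceptional cells were launched in the $2\ell$ windows ending with the launch of the probe of $x$. The expected number of exceptional cells launched in these windows is $O(\Lambda/\ell)$. Charging each the maximal size $2\ell+b$ gives $O(B)$.

Finally, the expected number of other nominations is $O(M/\ell^2+M2^{-\ell/4})=O(M/\ell^2)$. For large $C_1$, Markov's inequality shows that eviction or the limit interferes with probability at most $0.2$. The total failure probability is below $\frac12$. □

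**Lemma 5.** *The output of a round with parameter $T$ fails to cover $x$ with probability $O((\tau_x/T)^2)$.*

*Proof.* We may assume $T\ge\tau_x$. By Lemma 4, all runs of the search associated with $x$ fail with probability at most $2^{-\lfloor(T/\tau_x)^{1/4}\rfloor}=O((\tau_x/T)^2)$.

Call a measurement of $y$, made in a search with window length $L'$, *accurate* if $|\sqrt{\hat\mu}-\sqrt{\mu(y)}|\le\max\{\eta_{L'},\eta_L\}$. Put $\theta:=\max\{1,L'/L\}$. By (3), the measurement is inaccurate with probability at most $2(NT/L')^{-4\theta}$. We have $L'\le T$, and by Lemma 3 there are $O(NT/L')$ such measurements. The probability that some measurement is inaccurate is thus
$$O\Big(\sum_{L'}(L'/T)^2N^{-3\theta}\Big)=O\big((L/T)^2\big)=O\big((\tau_x/T)^2\big).$$

Suppose that some run succeeds and that all measurements are accurate. If all strong nominees of that run are in $\mathcal Y$, then $x$ is covered, by (7). Otherwise let $y\notin\mathcal Y$ be a strong nominee of that run.

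If $\mu(y)>\lambda$, the first list holds $Dk$ symbols whose lower scores are at least $\sqrt{\mu(y)}-2\eta_L$. Each such symbol $y'$ has $\sqrt{\mu(y')}\ge\sqrt{\mu(y)}-3\eta_L$. By (7), $s(y')\ge s(y)/2$ and $\mu(y')\ge\mu(y)/4$. Hence $\iota(y')\ge\iota(y)/3$, and
$$G(y')\ge G(y)/12\ge2^{-30}G(x).$$
If $\mu(y)<\lambda$, the second list likewise holds $Dk$ symbols with $s(y')\ge s(y)/2$. The same conclusion follows because $\iota(y)=1$. □

The next lemma bounds the loss incurred while waiting for $x$ to be covered.

**Lemma 6.** $G(x)\min\{n,\tau_x\}=O\big(\ell^5+\min\{\Phi,\ \ell w/(\upsilon B)\}\big)$.

*Proof.* If $x$ is flat, put $i=0$. In that case $s(x)^2=O(1/N)$, so $N=O(V)$. For either kind of $x$, the bounds $G(x)=O(\iota(x)/L)$ and $L\ge V$ then give
$$G(x)\min\{n,\tau_x\}=O(\ell^5+\Xi),\qquad\Xi:=\iota(x)\min\{n/V,\ 2^{-i/2}Vb/B\}.$$
In both cases $V=O(1/\mu(x))$, so $\Xi=O(\ell w/(\upsilon B))$.

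We next claim that $\iota(x)=O(i+\log(2N/V))$. This is clear if $x$ is flat or $i=\ell$. Otherwise $LW>2^{-i-1}V$, and so $\mu(x)/\lambda\le2^{13}N/(LW)\le2^{14+i}N/V$.

If $V\le m$, the second entry of the minimum gives $\Xi=O(V\log(eN/V)\,b/B)$. This expression increases with $V$ on $(0,N]$. At $V=\min\{m,N\}$ it is $O(\Phi)$ by (1).

If $V>m$, then $m<N$ and $b=2$. The minimum is at most the geometric mean of its entries, which is $O(2^{-i/4}\sqrt{n/B})$. Hence $\Xi=O(\sqrt{n/B}\log(2N/m))=O(\Phi)$. □

We can now prove our main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $B\ge Ckw$ and every integer $g\ge3$, there is a $B$-bit estimator $\rho$ such that every source $\mu$ satisfies*
$$\mathbf E\big[\mathfrak F_n(\rho,\rho^*_\mu)\big]\le\Big(\frac12+\frac C{\log g}\Big)k\log n+Cgk\Big(\min\Big\{\Phi,\frac{\ell w}{\upsilon B}\Big\}+\ell^5\Big).$$

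*Proof.* Run Algorithm 2 with $B$ replaced by $\min\{\lfloor B/C'\rfloor,Nw\}$, where the constant $C'$ makes the memory fit. In the first case the minimum in the theorem grows by at most a constant factor. In the second case $\Phi$ becomes $O(1)$. It therefore suffices to prove the bound in the setting of Section 3.

The first $3t_0$ symbols cost $O(\ell)$. Let $n_j$ be the number of predictions made in stage $j$. The symbols after time $2t_j$ are independent of $\mathcal Y_j$. By (6) and Lemma 1, for any $\mathcal A\subseteq\mathcal Y_j$ the expected redundancy of the stage, given $\mathcal Y_j$, is at most
$$n_j\big(\mathcal E(\mathcal A)-\mathcal E(\mathcal Z)\big)+\tfrac{|\mathcal A|}2\log(3g)+O(k).\tag{8}$$

Call $x\in\mathcal Z\setminus\mathcal Y_j$ *replaceable* if $\mathcal Y_j$ covers it and $n_jG(x)\ge2^{30}C_0\log(3g)$. If no symbol is replaceable, take $\mathcal A=\mathcal Z\cap\mathcal Y_j$. Otherwise let $G^*$ be the largest weight of a replaceable symbol. Form $\mathcal A$ by adding to $\mathcal Z\cap\mathcal Y_j$ exactly $(D-1)k$ symbols of $\mathcal Y_j\setminus\mathcal Z$, each of weight at least $2^{-30}G^*$.

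Apply Lemma 2 to (8). Each added symbol contributes a gain of at least $2^{-30}n_jG^*/C_0\ge\log(3g)$. Half of this gain pays for its share of the second term of (8). The other halves add up to at least $C_0kn_jG^*$, which pays for all replaceable symbols. So (8) is at most
$$\tfrac k2\log(3g)+O(k)+C_0\sum_xn_jG(x),\tag{9}$$
where the sum is over those $x\in\mathcal Z$ that are uncovered or have $n_jG(x)<2^{30}C_0\log(3g)$.

There are at most $1+\log n/\log g$ stages. The first two terms of (9) therefore sum to at most $(\frac12+O(1/\log g))k\log n+O(k\log g)$.

Now fix $x\in\mathcal Z$ with $G(x)>0$. Apart from the last one, the $n_j$ grow geometrically. So the stages with $n_jG(x)<2^{30}C_0\log(3g)$ contribute $O(\log g)$. By Lemma 5 and $n_j=O(g^{j+1})$, the stages in which $x$ is uncovered contribute, in expectation,
$$O\Big(G(x)\sum_jn_j\min\{1,(\tau_x/g^j)^2\}\Big)=O\big(g\,G(x)\min\{n,\tau_x\}\big).$$
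Lemma 6 and a sum over $x$ complete the proof. □

**Remark 1.** *The mixture in (6) serves only to obtain the leading constant $\frac12$. Since $\mathcal E(\mathcal Y_j)\le\mathcal E(\mathcal A)$ for all $\mathcal A\subseteq\mathcal Y_j$, predicting with $\mathrm{KT}_{\mathcal Y_j}$ alone gives the same theorem with first term $O(k\log n)$.*

## 5 A Matching Lower Bound

We now show that both main terms of Theorem 1 are necessary, even for sources that are themselves budget models.

### 5.1 Needles Over Any Alphabet

Let $\mathrm{He}(P,Q):=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. It is jointly convex, it obeys data processing, and its square root is a metric. It is at most half of both the KL and the $\chi^2$ divergence. Moreover, $\sum\min\{P,Q\}\ge1-\sqrt{2\mathrm{He}(P,Q)}$.

The following chain rule goes back to Jayram [2009]; see also Foster *et al.* [2024]. We include a proof for completeness.

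**Lemma 7.** *Let $P$ and $Q$ be laws of a finite sequence of length $r$. Let $h_t$ be the squared Hellinger distance between their conditional laws for step $t$, given the past. Then $\mathrm{He}(P,Q)\le10\,\mathbf E_P\sum_th_t$.*

*Proof.* Work under $P$. Let $\Pi_t$ be the square root of the likelihood ratio $Q/P$ of the first $t$ steps. Let $\sigma$ be the first time at which $\Pi_t>2$, or $r$ if there is none. Then
$$\delta:=1-\mathbf E\Pi_\sigma=\mathbf E\sum_{t\le\sigma}\Pi_{t-1}h_t\le2\,\mathbf E\sum_th_t.$$
Since $\mathbf E\Pi_\sigma^2\le1$, we have $\mathbf E(\Pi_\sigma-1)^2\le2\delta$. Also $v\le2(v-1)^2$ for $v\ge2$. Hence
$$1-\mathrm{He}(P,Q)=\mathbf E\Pi_r\ge\mathbf E[\Pi_\sigma;\Pi_\sigma\le2]\ge1-5\delta.\qquad\square$$

Fix a $B$-bit estimator. Let $P_0$ be the law of its run on uniform inputs. All expectations and entropies in this subsection are under $P_0$. For an interval $J=(v,v']$ with $v'\le t$, the Markov property gives
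$$I(x_J;S_t\mid S_v)\le F_t(J):=H(S_t\mid S_v)-H(S_t\mid S_{v'}).$$
These nonnegative differences telescope. For fixed $t$ and disjoint intervals $J$, we therefore have
$$\sum_JF_t(J)\le B.\tag{10}$$

Fix a *block* $(t-\Delta,t]$ and an interval $J$ inside it. Overwrite a uniformly random set of $i$ positions of $J$ with the symbol $y$, leaving all other inputs uniform. Let $r^J_i$ be the likelihood ratio of the resulting law of $(S_{t-\Delta},S_t)$ with respect to $P_0$. We write $\langle\cdot\rangle$ for expectation over $P_0$ and an independent uniform $y$.

The next lemma is a one-pass form of the argument of M. Braverman *et al.* [2024].

**Lemma 8.** $\big\langle(\sqrt{r_i^J}-1)^2\big\rangle\le20\,i^2B/|J|$.

*Proof.* The left side is twice an average squared Hellinger distance. By convexity we may condition on the positions $u_1<\dots<u_i$. Put $u_{i+1}:=1+\max J$, and apply Lemma 7 with $P=P_0$ to the sequence
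$$S_{t-\Delta},\ S_{u_1-1},\ S_{u_2-1},\ \dots,\ S_{u_{i+1}-1},\ S_t.$$
Only the transitions from $S_{u_l-1}$ to $S_{u_{l+1}-1}$ differ between the two laws. Under $P_0$, such a transition is the average over $y$ of the overwritten ones. Its mean squared Hellinger distance is thus at most
$$\tfrac12I(x_{u_l};S_{u_{l+1}-1}\mid S_{u_l-1})\le\tfrac12F_{u_{l+1}-1}(\{u_l\}).$$
Now average over the positions. A term $F_v(\{u\})$ occurs with probability at most $i^2/|J|^2$ if $v<\max J$, and at most $i/|J|$ if $v=\max J$. By (10), the left side is at most $10B(i^2+i)/|J|$. □

For long intervals we can pass from Hellinger distance to $\chi^2$. The idea is that a large likelihood ratio for one overwritten position forces a much larger ratio for many.

**Lemma 9.** *If $|J|=aN$ for an integer $a\ge4$, then*
$$\big\langle(r_1^J-1)^2\big\rangle=O\Big(\frac{F_t(J)+B/a}{|J|}\Big),\qquad\big\langle(r_2^J-1)^2\big\rangle=O\Big(\frac B{|J|}\Big).$$

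*Proof.* We drop the superscript. Let $c$ be the number of occurrences of $y$ in $J$, and let $\xi:=\max\{c/a-1,0\}$. Write $\mathbf E'$ for expectation given $(S_{t-\Delta},S_t)$. Then
$$r_i=\mathbf E'\Big[N^i\tbinom ci\big/\tbinom{aN}i\Big].$$
In particular $r_1=\mathbf E'[c/a]$ and $r_2\le\mathbf E'[(c/a)^2]$, while $r_i\ge\mathbf E'[\xi^i]$ for $i\le a$.

It follows that $r_2\le2+2\mathbf E'[\xi^2]\le2+2\sqrt{r_4}$. Separating the cases $r_2<6$ and $r_2\ge6$, we obtain
$$(r_2-1)^2\le12(\sqrt{r_2}-1)^2+36(\sqrt{r_4}-1)^2.$$
Lemma 8 gives the second claim.

If $r_1\ge3$, Jensen's inequality gives $r_a\ge(r_1-1)^a\ge2^{a-2}(r_1-1)^2\ge4$. Using (2) when $r_1<3$, we obtain
$$(r_1-1)^2\le6\,d(r_1,1)+2^{4-a}(\sqrt{r_a}-1)^2.$$
By Lemma 8, the last term has mean $O(2^{-a}a^2B/|J|)=O(B/(a|J|))$. As a function of $y$, $r_1/N$ is the average over $u\in J$ of the conditional laws of $x_u$. Convexity, the independence of the inputs and the Markov property now give
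$$|J|\,\langle d(r_1,1)\rangle\le\sum_{u\in J}I(x_u;S_{t-\Delta},S_t)\le I(x_J;S_{t-\Delta},S_t)\le F_t(J).\qquad\square$$

**Lemma 10.** *Let $1/n\le p\le1$, and let $P_y$ be the law of the run on inputs from $(1-p)\mathscr U+p\delta_y$. For every $n'\le n$,*
$$\frac1N\sum_y\mathrm{He}\big(P_y(S_{n'}),P_0(S_{n'})\big)=O\Big(\frac{np^2B}{\log(2+1/(pN))}\Big).$$

*Proof.* Extend the inputs to all integer times, and let the state stay unchanged at steps outside $[1,n']$. Under $P_y$, the number of overwritten positions in a block of length $\Delta$ is binomial, with probabilities $\pi_i\le(p\Delta)^i/i!$. Given their number, the positions are uniform. Taking one block of length $n$, Lemma 8 and convexity give the bound $10B(p+np^2)\le20np^2B$. This suffices if $pN>1/8$.

Otherwise let $j^*:=\lfloor\log_2(1/(pN))\rfloor\ge3$. Fix $j\in\{3,\dots,j^*\}$ and $\Delta:=2^jN$. Then $p\Delta\le2^{j-j^*}$ and $\Delta\le n$.

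Consider a block $(t-\Delta,t]$ whose initial state has its law under $P_0$. Let $r_i$ be the likelihood ratios for the whole block. With inputs as in $P_y$, the block has likelihood ratio $\sum_i\pi_ir_i$. Compare it with $P_0$ through the intermediate law with ratio $1+\pi_1(r_1-1)+\pi_2(r_2-1)$. The terms with $i\ge3$ are handled by convexity and Lemma 8. The term with $i=2$ is handled by the $\chi^2$ bound and Lemma 9. The mean squared Hellinger distance for the block is thus
$$O\Big((p\Delta)^2\big\langle(r_1-1)^2\big\rangle+(p\Delta)^3B/\Delta\Big).\tag{11}$$

Split the block into $(t-4N,t]$ and the intervals $J_{t,l}:=(t-2^{l+1}N,\ t-2^lN]$ for $2\le l<j$. Summing over these pieces, we have $r_1-1=\sum_J(|J|/\Delta)(r_1^J-1)$ and $\sum_J(|J|/\Delta)^{1/2}=O(1)$. The Cauchy–Schwarz inequality and Lemma 9 give
$$\big\langle(r_1-1)^2\big\rangle=O\Big(\sum_J(|J|/\Delta)^{3/2}\big\langle(r_1^J-1)^2\big\rangle\Big)=O\Big(\frac1\Delta\Big[\sum_{l=2}^{j-1}2^{(l-j)/2}F_t(J_{t,l})+2^{-j/2}B\Big]\Big).$$

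Now cut time into blocks of length $\Delta$ with a uniformly random offset, and apply Lemma 7 to the states at their endpoints. The blocks that meet $[1,n']$ end in $[1,2n]$, and each time is an endpoint with probability $1/\Delta$. By (11), the quantity in the lemma is
$$O\Big(p^2\sum_{t=1}^{2n}\Big[\sum_{l=2}^{j-1}2^{(l-j)/2}F_t(J_{t,l})+2^{-j/2}B+2^{j-j^*}B\Big]\Big).$$
This holds for every $j$. For fixed $t$, the brackets sum to $O(B)$ over $j$, by (10). Averaging over the $j^*-2$ values of $j$ proves the lemma. □

### 5.2 From Needles to Redundancy

Let $\mathcal R:=\inf_\rho\sup_\mu\mathbf E[\mathfrak F_n(\rho,\rho_\mu^*)]$, where the infimum is over $B$-bit estimators.

**Theorem 2.** *For every $B$, $\mathcal R\ge\frac k2\log\frac n{2\pi ek}$. There is an absolute constant $c>0$ such that $\mathcal R\ge ck\Phi$ whenever $k\le B\le cn$.*

*Proof.* Fix an estimator, and let $\bar F$ be its worst-case expected redundancy. If $\mu$ is a budget model on at most $k$ symbols, then $\rho^*_\mu=\mu$, and so
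$$\bar F\ge\sum_t\mathbf E\,\mathrm{KL}(\mu\|\rho_t)\ge0.\tag{12}$$

The first claim is classical [Davisson *et al.*, 1981]. Draw the probabilities $\theta$ of $k$ fixed symbols uniformly from $\{\theta\ge0:\sum_i\theta_i\le1\}$. This prior has differential entropy $-\log k!$. The empirical frequencies have total mean squared error at most $1/n$, so the conditional entropy of $\theta$ given the data is at most $\frac k2\log\frac{2\pi e}{nk}$. The claim follows from $\bar F\ge I(\theta;x_{1:n})$ and $k!\le k^k$.

For the second claim, let $p:=c_1\sqrt b/m$ for a small constant $c_1$. We have $kp\le\frac12$: if $m\le N$ then $b=2$ and $k\le m$, while if $m>N$ then $\sqrt b/m=O(1/N)$. We also have $pn\ge1$, provided $c\le c_1^2/4$. Draw $y_1,\dots,y_k$ independently and uniformly, and define
$$\mu:=(1-kp)\mathscr U+p\sum_i\delta_{y_i},\qquad\mu_{-i}:=(1-(k-1)p)\mathscr U+p\sum_{i'\ne i}\delta_{y_{i'}}.$$

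Fix $i$ and the other needles $y_{-i}$. Precede the estimator by a step that, with probability $(k-1)p$, replaces the input by a random entry of $y_{-i}$. This step needs no memory. It turns $\mathscr U$ into $\mu_{-i}$. It turns $(1-p')\mathscr U+p'\delta_{y_i}$ into $\mu$, where $p':=p/(1-(k-1)p)\in[p,2p]$.

We have $np'^2B\le4c_1^2b$ and $\log(2+1/(p'N))\ge\log(2+m/(N\sqrt b))=\Omega(b)$. For small $c_1$, the bound in Lemma 10 is therefore at most $1/32$. Let $\omega_t(y)$ be the overlap $\sum\min\{\cdot,\cdot\}$ between the laws of $S_{t-1}$ under $\mu_{-i}$ and under $\mu$ with $y_i=y$. Then
$$\frac1N\sum_{y\notin y_{-i}}\omega_t(y)\ge\frac34-\frac kN\ge\frac12.\tag{13}$$

A symbol $y_i\notin y_{-i}$ has probability $\alpha:=(1-kp)/N+p$ under $\mu$, and $\beta:=(1-(k-1)p)/N$ under $\mu_{-i}$. Apply (12) to $\mu$, keeping only the needles that differ from all the others. Apply it also to $\mu_{-i}$, keeping only the symbols outside $y_{-i}$, and average over $i$. Adding the two inequalities gives
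$$2\bar F\ge\sum_{t,i}\mathbf E_{y_{-i}}\frac1N\sum_{y\notin y_{-i}}\Big(\mathbf E_{\mu:\,y_i=y}\,d(\alpha,\rho_t(y))+\frac Nk\,\mathbf E_{\mu_{-i}}\,d(\beta,\rho_t(y))\Big).$$
The prediction is a function of the state. So by (13),
$$2\bar F\ge\frac{nk}2\min_q\Big[d(\alpha,q)+\frac Nk\,d(\beta,q)\Big].$$
The minimizer is $q=(k\alpha+N\beta)/(k+N)$. It satisfies $q\le2/N$ and $\alpha-q\ge p/2$. By (2),
$$\bar F\ge\frac{nkp}{16}\log\Big(1+\frac{pN}4\Big).$$
If $m\le N$, this is $\Omega(k\sqrt{n/B}\log(2N/m))$. If $m>N$, then $pN=O(1)$, and it is $\Omega(nkp^2N)=\Omega(kNb/B)$. Both are $\Omega(k\Phi)$ by (1). □

**Corollary 1.** *Let $C$ be a sufficiently large absolute constant.*

1. *If $B\ge Ckw$ and $\log n+\Phi\ge C\ell^5$, then*
$$\mathcal R=\Theta\Big(k\log n+\frac kB\log\binom{N+m}m\Big).$$
2. *If $N$ and $k$ are fixed and $B=\lceil Ckw\rceil$, then $\mathcal R=(\frac12+o(1))k\log n$ as $n\to\infty$.*

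*Proof.* If $B>cn$, then $m=O(B)$ and $\Phi=O(\ell)$. Theorem 2 therefore gives $\mathcal R\ge\Omega(k\log n+k\Phi)-O(k\ell)$ for all $B\ge k$. Theorem 1 with $g=3$ completes part 1. In part 2 we have $\Phi=O(N)$, and we take $g=\lceil\sqrt{\log n}\rceil+2$. □

## 6 Discussion

Theorem 1 improves on (5) in three ways. The memory requirement falls from $\upsilon^{-1}\log(kn/\delta)$ words to $O(k)$ words. The tail parameter $\kappa$ disappears. The competitor may also retain unusually rare symbols, a case that the earlier analysis sets aside. On a fixed alphabet, where the last term of (5) is of order at least $k\log^2n\log\log n$, we obtain $(\frac12+o(1))k\log n$ uniformly over all sources.

Large alphabets behave differently. By (1), the condition $\Phi\ge C\ell^5$ holds once $B$ is below a small multiple of $\min\{n,N\}/\ell^{10}$. For example, if $N=n^2$ and $Ckw\le B\le n^{0.99}$, then $\mathcal R=\Theta(k\sqrt{n/B}\log n)$. With $\Theta(k)$ words, this is $\Theta(\sqrt{kn\log n})$. A polylogarithmic guarantee therefore requires some assumption on the source.

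Under the assumption of (5), even our additive $\ell^5$ term can be avoided. This rests on Bellemare's observation that the first $K$ distinct symbols form an adequate reservoir for a stationary source.

**Proposition 1.** *For each $K\ge k$ there is an estimator using $O(K)$ words whose expected redundancy is at most $\frac k2\log n+(k+1)\log N+O(k)$ whenever $K\ge\upsilon^{-1}\log(kn)$.*

*Proof.* Store the first $K$ distinct symbols with exact counts. Predict with the Bayesian mixture of all $\mathrm{KT}_{\mathcal A}$ with $|\mathcal A|=k$, under a uniform prior. When the table fills, discard the sets that it does not contain and renormalize. The stored counts determine all predictions. The string receives probability at least $N^{-k}\mathrm{KT}_{\mathcal A}(x_{1:n})$ for every retained $\mathcal A$.

The set $\mathcal Z$ is discarded only if one of its members is absent from $x_{1:K}$. This has probability at most $ke^{-\upsilon K}\le1/n$. If $\mathcal Z$ is retained, apply Lemma 1 with $\mathcal A=\mathcal Z$. Otherwise apply it with any retained set and $\nu=\mathscr U$, at an extra cost of at most $n\log N$. □

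Our results have limits. The bounds need not match when $\log n+\Phi$ is below $\ell^5$. The Budget Sieve uses the horizon $n$, and its constants were chosen to simplify the proofs rather than for practical use. Like (5), our guarantees concern memoryless stationary sources, and we leave the trade-off for individual sequences open.

## 7 Conclusion

We have determined the minimax redundancy of budget frequency estimation, up to constant factors and an additive $O(k\log^5N)$, for every budget of at least a constant times $k$ words. Beyond the usual cost of estimating $k$ parameters, bounded memory costs $\frac kB\log\binom{N+m}m$, where $m=\lceil\sqrt{nB}\rceil$. The Budget Sieve attains this rate for every memoryless stationary source.

## References

[Bellemare, 2015] M. G. Bellemare. Count-based frequency estimation with bounded memory. In *IJCAI*, 2015.

[M. Braverman *et al.*, 2020] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

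[M. Braverman *et al.*, 2024] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024. arXiv:2403.20283.

[V. Braverman *et al.*, 2014] V. Braverman, J. Katzman, C. Seidell, and G. Vorsanger. Approximating large frequency moments with $O(n^{1-2/k})$ bits. arXiv:1401.1763, 2014.

[Davisson *et al.*, 1981] L. D. Davisson, R. J. McEliece, M. B. Pursley, and M. S. Wallace. Efficient universal noiseless source codes. *IEEE Transactions on Information Theory*, 27, 1981.

[Foster *et al.*, 2024] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. In *NeurIPS*, 2024.

[Gagie *et al.*, 2009] T. Gagie, M. Karpinski, and Y. Nekrich. Low-memory adaptive prefix coding. In *Data Compression Conference*, 2009. arXiv:0811.3602.

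[Jayram, 2009] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

[Krichevsky and Trofimov, 1981] R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27:199–207, 1981.

[Lovett and Zhang, 2023] S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. In *FOCS*, 2023. arXiv:2301.05658.

[Peng and Rubinstein, 2023] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023. arXiv:2303.01673.

[Srinivas *et al.*, 2022] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *STOC*, 2022. arXiv:2204.09837.

[Velusamy and Yu, 2025] S. Velusamy and H. Yu. Optimally detecting uniformly-distributed $\ell_2$ heavy hitters in data streams. arXiv:2509.07286, 2025.
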